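# A Short Proof of the Regional Inter-Sample Bound for Perturbed LTI Systems with $\mathcal L_2$-Based Event Triggering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling event-triggered control loops on a shared network requires guarantees on when each loop will next transmit. Kolarijani, Mazo and Keviczky gave linear matrix inequalities (LMIs) that bound the inter-sample time of a perturbed LTI system from below on a cone of states. We give a short proof of their theorem, with the same LMIs and constants, by evaluating the LMIs on the vector formed by the sampled state and the disturbance response. The bound holds at every state with a positive triggering threshold whenever the LMIs are defined as printed, that is, for $\lambda_{\max}(A+A^T)\ne0$. When this eigenvalue is zero, it holds if the allowance for the Taylor remainder exceeds its least value, and an example shows that it can fail otherwise. The companion upper bound is false as printed, and we replace it by a single sufficient LMI. When both bounds apply on every cone, they yield a timed safety automaton that approximately simulates the sampling behavior.

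## I. Introduction

Control loops that share a wireless channel compete for transmission slots. Event-triggered control (ETC) lowers the demand by transmitting only when the sampling error reaches a threshold [2], [3]. The transmission instants then depend on the state and on the disturbance, so a scheduler needs a model of them.

For unperturbed LTI systems, Kolarijani and Mazo [4] built such a model in the form of a timed safety automaton (TSA). They used the conic coverings of Fiter et al. [5] and the polytopic embedding of Hetel, Daafouz and Iung [6]. Kolarijani, Mazo and Keviczky [1] extended the construction to perturbed systems under the $\mathcal L_2$-based triggering mechanism (TM) of Wang and Lemmon [3]. Their main result, [1, Theorem 2], certifies a regional lower bound on the inter-sample time by finitely many LMIs.

The proof in [1] first eliminates the disturbance, using a matrix Young inequality and Jensen's inequality. The resulting condition is nonlinear in a matrix variable, so a Schur complement is taken to make it linear. The proof then computes Taylor coefficients, invokes the embedding of [6], and returns to the TM through a second Schur complement and the S-procedure. The closest later work that we know, by Fu and Mazo [7], uses the same elimination for periodic ETC. Abstractions of nonlinear systems [8] rest on different conditions.

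In this note, we show that the elimination is unnecessary. The coordinates added by the Schur complement can be read as the disturbance response itself. With this reading, the quadratic form of the block matrix *equals* the triggering function plus a nonnegative term. The proof consists of this identity (7), a scalar Cauchy–Schwarz estimate (Lemma 1), and a summation by parts (Appendix). It needs no Young inequality, matrix inverse, Schur complement or formula for the Taylor coefficients. It also examines the case in which the error only touches the threshold. This case fires the TM but is not treated in [1].

The ingredients are classical. Reading an LMI as a quadratic form with multipliers is standard [9]. Lemma 1 is the disturbance estimate of [1], with a criterion for strictness added. Summation by parts is the computation that underlies the embedding of [6]. Our contribution is the direct route through them, together with corrections to the two other theorems of [1].

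## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\lambda_{\max}$ for the largest eigenvalue of a symmetric matrix, and $\preceq$ for the semidefinite order. The pair $(x,y)$ denotes a stacked column vector. Statements and equations of [1] are cited by their numbers in the arXiv version.

### A. $\mathcal L_2$-Based ETC System

After a sample $x\in\mathbb R^n$ is taken, the plant obeys
$$
\dot\xi=A\xi-BKx+E\omega,\qquad \xi(0)=x,\qquad |\omega(t)|^2\le W|x|^2. \tag{1}
$$
A measurable $\omega$ satisfying this bound is called *admissible*. For the analysis we let (1) run for all $t\ge0$, extending $\omega$ by zero after the next sample if necessary. Then
$$
\xi(t)-x=D(t)x+\Omega(t),
$$
where
$$
D(t)=\int_0^te^{Au}du\,(A-BK),\qquad \Omega(t)=\int_0^te^{Au}E\omega(t-u)\,du .
$$
The triggering function and the inter-sample time are
$$
F(t)=\big(D(t)x+\Omega(t)\big)^TM\big(D(t)x+\Omega(t)\big)-x^TNx,\qquad
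\tau(x)=\inf\{t>0: F(t)\ge0\}. \tag{2}
$$
Both depend on $\omega$, and all bounds below hold for every admissible $\omega$.

In [1], the data are generated from $\beta,\gamma>0$ and $P\succ0$ by
$$
\begin{gathered}
PA+A^TP-PBB^TP+\gamma^{-2}PEE^TP=0,\qquad K=B^TP,\\
M=(1-\beta^2)I+K^TK,\qquad N=\tfrac12(1-\beta^2)I+K^TK .
\end{gathered} \tag{3}
$$
Our proofs allow any $K$ and any symmetric $M$ and $N$. Put
$$
\lambda=\lambda_{\max}(A+A^T),\qquad r(t)=W\lambda_{\max}(E^TE)\;t\int_0^te^{\lambda u}du . \tag{4}
$$

**Lemma 1.** For all $t\ge0$, we have $|\Omega(t)|^2\le r(t)|x|^2$. The inequality is strict if $\lambda\neq0$ and $\Omega(t)\ne0$.

*Proof.* For any $v$, the derivative of $e^{-\lambda u}|e^{Au}v|^2$ is nonpositive. This gives the well-known bound $|e^{Au}v|\le e^{\lambda u/2}|v|$ for $u\ge0$. With $c=\sqrt{W\lambda_{\max}(E^TE)}\,|x|$, the Cauchy–Schwarz inequality yields
$$
|\Omega(t)|^2\le c^2\Big(\int_0^te^{\lambda u/2}du\Big)^2\le c^2\,t\int_0^te^{\lambda u}du=r(t)|x|^2 .
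$$
If $\Omega(t)\ne0$, then $c,t>0$. The second inequality is then strict unless $e^{\lambda u/2}$ is constant. ∎

As in [1], fix a scalar $\mu$ and a symmetric matrix $\Psi$ with
$$
\mu\ge0,\qquad \Psi\succ0,\qquad M+\Psi\preceq\mu I, \tag{5}
$$
and define, omitting the argument $t$ of $D$ and $r$,
$$
\Phi(t)=\begin{bmatrix}D^TMD+\mu rI-N& D^TM\\ MD&-\Psi\end{bmatrix}. \tag{6}
$$
Expanding the square in (2) shows that, for $z=(x,\Omega(t))$,
$$
z^T\Phi(t)z=F(t)+\mu r(t)|x|^2-\Omega(t)^T(M+\Psi)\Omega(t). \tag{7}
$$

A first consequence is the pointwise bound of [1]. It is not needed for the regional bound.

**Theorem 1.** Assume (5), and let $\Theta(t)=D^T(M+M\Psi^{-1}M)D+\mu rI-N$. Then
$$
\tau(x)\ge\inf\{t>0:x^T\Theta(t)x\ge0\}.
$$

*Proof.* Completing the square in $y$ gives
$$
\max_y\,(x,y)^T\Phi(t)(x,y)=x^T\Theta(t)x, \tag{8}
$$
with the maximum at $y=\Psi^{-1}MDx$. By (5), (7) and Lemma 1, the value at $y=\Omega(t)$ is at least $F(t)$. Hence $F(t)\le x^T\Theta(t)x$. ∎

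**Remark 1.** In [1, Theorem 1], the condition is printed as $\Phi(t)\succeq0$. This never holds, because $\Phi$ has the diagonal block $-\Psi\prec0$. Theorem 1 is the statement that the estimate [1, (20)] supports. For the same reason, we read the assumption made in [1] on the time horizon $\sigma$ as $\Theta(\sigma)\succeq0$. Our theorems do not require that assumption.

### B. Systems and Relations

The *sampling system* $S$ has the nonzero samples as its states. For each admissible disturbance, it outputs $\tau(x)$ and, if this time is finite, moves from $x$ to $\xi(\tau(x))$. A run stops if it samples the origin, where the plant then stays.

Consider a finite directed graph whose vertices, called *locations*, have intervals as outputs. Following [10], [4], a relation between states and locations is an *$\varepsilon$-approximate simulation* if:

1. every state is related to some location;
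2. the outputs of a related state and location are at Hausdorff distance at most $\varepsilon$;
3. whenever $x$ is related to $s$ and $x$ moves to a state $x'$, there is an edge $s\to s'$ with $x'$ related to $s'$.

### C. Problem Statement

We seek finitely many LMIs that confine $\tau(x)$ to an interval $[\underline\tau_s,\bar\tau_s]$ on each of finitely many regions. These intervals will be the outputs of a graph that approximately simulates $S$.

## III. Abstraction of the Event-Triggered System

### A. State Set

As in [5], [1], cover $\mathbb R^n$ by cones $\mathcal R_1,\dots,\mathcal R_q$. They have the form $\{x:x^TQ_sx\ge0\}$ if $n=2$, and $\{x:E_sx\ge0\}$ if $n\ge3$.

We call a symmetric matrix $G$ a *multiplier* for $\mathcal R_s$ if $x^TGx\ge0$ on $\mathcal R_s$. The matrices used in [1] are $\alpha Q_s$ with $\alpha\ge0$, and $E_s^TUE_s$ with $U$ symmetric and entrywise nonnegative. Both are multipliers, so all dimensions can be treated together.

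### B. Output Map

Fix a horizon $\sigma>0$ and integers $l\ge1$ and $N_c\ge0$. Put $h=\sigma/l$ and $C_{k,j}=\Phi^{(k)}(jh)/k!$. The least allowance for the Taylor remainder is
$$
\eta_0=\max_{0\le j<l}\ \max_{0\le u\le h}\ \lambda_{\max}\Big(\Phi(jh+u)-\sum_{k=0}^{N_c}C_{k,j}u^k\Big). \tag{9}
$$

**Theorem 2 (Regional lower bound).** Assume (5). Let $\underline\tau_s\in(0,\sigma]$, $\eta\ge\eta_0$ and $\chi_j=\min\{h,\underline\tau_s-jh\}$. Suppose that there are multipliers $G_{i,j}$ for $\mathcal R_s$ such that
$$
\sum_{k=0}^{i}C_{k,j}\chi_j^k+\eta I+\begin{bmatrix}G_{i,j}&0\\0&0\end{bmatrix}\preceq0,
\qquad 0\le i\le N_c,\quad 0\le j\le\lfloor\underline\tau_s/h\rfloor . \tag{10}
$$
Then the following hold for every $x\in\mathcal R_s$ and every admissible disturbance.

- **(a)** $F(t)\le0$ for all $t\in[0,\underline\tau_s]$.
- **(b)** If $x^TNx>0$, and either $\lambda\ne0$ or $\eta>\eta_0$, then $\tau(x)>\underline\tau_s$.

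*Proof.* See the Appendix.

**Remark 2.** The matrices $C_{k,j}$ are those written out in [1, (23)–(31)], and $\eta\ge\eta_0$ is [1, (32)]. The LMIs (10) are [1, (34)], with the summand in [1, (22)] indexed by $k$, as in the appendix of that paper. The provisos in (b) compare with [1] as follows.

- Part (a) at $t=0$ gives $x^TNx\ge0$ on $\mathcal R_s$. Thus only states with threshold zero are left out. For $0<\beta<1$, the only such state is the origin, where $\tau(0)=0$ and no positive bound can hold.
- For $\lambda=0$, formula [1, (25)] divides by zero, so the printed LMIs are defined only for $\lambda\ne0$. With the correct Taylor coefficient, (b) also covers $\lambda=0$ for every allowed $\eta$ except $\eta_0$. Example 2 shows that the bound can fail at that value.

We now turn to upper bounds. The argument for [1, Theorem 3] infers an event from $\Theta(t)\succeq0$. However, $x^T\Theta(t)x$ bounds $F(t)$ only from above, and Example 1 shows that the theorem fails. A valid test follows by applying Lemma 1 with the opposite sign. It involves only one time instant.

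**Theorem 3 (Regional upper bound).** Let $\bar\tau_s>0$ and $\nu\ge0$, and let $G$ be a multiplier for $\mathcal R_s$. Suppose that, with $D$ and $r$ evaluated at $\bar\tau_s$,
$$
\begin{bmatrix}D^TMD-\nu rI-N-G&D^TM\\MD&M+\nu I\end{bmatrix}\succeq0 . \tag{11}
$$
Then $\tau(x)\le\bar\tau_s$ for every $x\in\mathcal R_s$ and every admissible disturbance.

*Proof.* See the Appendix.

### C. Transition Relations

Take $1,\dots,q$ as locations, with outputs $[\underline\tau_s,\bar\tau_s]$. Include an edge $s\to s'$ whenever there are $x\in\mathcal R_s\setminus\{0\}$, $t\in[\underline\tau_s,\bar\tau_s]$ and $y\in\mathbb R^n$ such that
$$
|y|^2\le r(t)|x|^2,\qquad x+D(t)x+y\in\mathcal R_{s'}\setminus\{0\}. \tag{12}
$$
Further edges may be added, so any outer approximation of this reachable set can be used.

### D. Timed Safety Automaton Representation

The graph becomes a TSA with one clock $c$. Location $s$ has the invariant $c\le\bar\tau_s$. Each edge leaving $s$ has the guard $\underline\tau_s\le c\le\bar\tau_s$ and resets the clock.

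**Corollary 1.** Let $N\succ0$. Suppose that the hypotheses of Theorems 2 and 3 hold on every cone, with $\lambda\ne0$ or $\eta>\eta_0$. Then $\{(x,s):x\in\mathcal R_s\setminus\{0\}\}$ is an $\varepsilon$-approximate simulation for $\varepsilon=\max_s(\bar\tau_s-\underline\tau_s)$.

*Proof.* Condition 1 holds because the cones cover $\mathbb R^n$. For a related pair, Theorems 2 and 3 give $\tau(x)\in[\underline\tau_s,\bar\tau_s]$, which implies condition 2. For condition 3, choose a cone $\mathcal R_{s'}$ containing the next state. By Lemma 1, (12) holds with $t=\tau(x)$ and $y=\Omega(t)$. ∎

If (11) is infeasible, one can force a sample at a chosen time $\bar\tau_s\ge\underline\tau_s$, as suggested in [1] and done in [7]. The same proof applies to the modified TM.

## IV. Numerical Examples

Both examples have $n=2$ and $B=E=I$, satisfy (3), and use zero multipliers.

**Example 1.** Let $A=-I$, $P=K=I$, $\gamma^2=1/3$ and $\beta^2=1/2$. Then
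$$
M=1.5I,\qquad N=1.25I,\qquad D(t)=-2(1-e^{-t})I,\qquad r(t)=\tfrac12Wt(1-e^{-2t}).
$$
With $\Psi=1.25I$ and $\mu=2.75$,
$$
\Theta(t)=\big(13.2(1-e^{-t})^2+2.75\,r(t)-1.25\big)I .
$$

First take $W=0.01$, $\sigma=0.35$, $l=1$ and $N_c=0$. On $[0,\sigma]$ we have $\Theta\prec0$, and hence $\Phi\preceq0$ by (8). Since $\Phi(0)=-1.25I$, the value $\eta=1.25$ is allowed, and (10) holds with $\underline\tau_s=1/3$. Direct substitution shows that (11) holds with $\bar\tau_s=1$ and $\nu=30$. Thus $1/3<\tau(x)\le1$ for all $x\ne0$.

Now take $W=4$ and $\sigma=1$. The disturbance $\omega\equiv2x$ is admissible and keeps $\xi\equiv x$. Hence $\tau(x)=\infty$ for $x\neq0$, although $\Theta(t)\succ0$ for all $t\ge\ln2$. The LMIs [1, (35)] contain $\eta$ only through the term $-\eta I$, and $\eta$ is constrained only from below. They therefore hold for large $\eta$, and [1, Theorem 3] would give a finite upper bound. The possibility that a disturbance postpones events indefinitely is also noted in [7, Remark 3.1].

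**Example 2.** This example shows that the case $\lambda=0$, $\eta=\eta_0$ must be excluded from Theorem 2(b). Choose $u\in(\pi/2,2\pi/3)$ with $\tan u=-9u$, and put
$$
\kappa=\frac{1.35}{\sin u},\qquad p=\sqrt{\kappa^2-1},\qquad m=\frac{p^2}{17},\qquad W=\kappa^2\cos^2u,\qquad t_*=2u .
$$
Let
$$
A=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad P=K=pI,\qquad \gamma=1,\qquad \beta^2=1+16m .
$$
Then $\lambda=0$, $M=mI$, $N=9mI$ and $|D(t)x|=2\kappa|\sin(t/2)|\,|x|$. In particular, $|D(t_*)x|=2.7|x|$ and $\sqrt W\,t_*=0.3$.

With $\Psi=9mI$ and $\mu=10m$, we obtain $\Theta(t)=m\,g(t)I$, where
$$
g(t)=\tfrac{40}9\kappa^2\sin^2(t/2)+10Wt^2-9,\qquad
g'(t)=20t\Big(\frac{\kappa^2}{9}\,\frac{\sin t}{t}+W\Big).
$$
Substitution gives $g(t_*)=g'(t_*)=0$. Since $\sin t/t$ decreases strictly on $(0,4\pi/3]$, the function $g$ is negative on $[0,4\pi/3]$ except at $t_*$. Let $\sigma$ be its next zero, which exists because $g(t)\to\infty$. Then $\Theta(\sigma)=0$. By (8), $\Phi\preceq0$ on $[0,\sigma]$, and $\Phi(t_*)$ is singular.

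Take $l=1$ and $N_c=0$. Since $\Phi(0)=-9mI$, we have $\eta_0=9m$. Thus (10) holds with $\eta=\eta_0$ for every $\underline\tau_s\in(t_*,\sigma)$.

For $x\ne0$, let $v$ be the unit vector along $D(t_*)x$. The admissible disturbance $\omega(t)=\sqrt W|x|e^{A(t-t_*)}v$ gives $\Omega(t_*)=0.3|x|v$. Hence $|\xi(t_*)-x|=3|x|$ and $F(t_*)=0$, so $\tau(x)\le t_*<\underline\tau_s$.

This example uses $\beta>1$, which [1] permits. We do not know whether the same failure can occur under (3) with $\beta<1$.

## V. Conclusions and Future Work

The regional lower bound of [1], with the provisos of Theorem 2(b), follows from evaluating its LMIs on the sampled state and the disturbance response. The same evaluation gives a valid upper-bound test, and the two tests together give the timed abstraction. The disturbance enters the argument only through Lemma 1. It would therefore be natural to replace that lemma by an ellipsoidal estimate and to study how much the intervals shrink.

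## Appendix

**Proof of Theorem 2.** Fix $x\in\mathcal R_s$ and $t\in(0,\underline\tau_s]$. With $j=\lceil t/h\rceil-1$, write $t=jh+\theta\chi_j$, where $0<\theta\le1$. For any $y\in\mathbb R^n$, put
$$
z=(x,y),\qquad f(y)=z^T\Phi(t)z,\qquad a_k=\chi_j^k\,z^TC_{k,j}z,\qquad b_i=a_0+\dots+a_i .
$$
Since $x^TG_{i,j}x\ge0$, the LMIs (10) give $b_i\le-\eta|z|^2$. Summation by parts yields
$$
\sum_{k=0}^{N_c}a_k\theta^k=\sum_{i=0}^{N_c-1}(\theta^i-\theta^{i+1})\,b_i+\theta^{N_c}b_{N_c}\le-\eta|z|^2,
$$
because the weights are nonnegative and sum to one. By (9), $f(y)\le(\eta_0-\eta)|z|^2\le0$ for every $y$. Taking $y=\Omega(t)$ and using (5) and (7), we obtain
$$
F(t)+\mu\big(r(t)|x|^2-|\Omega(t)|^2\big)\ \le\ f(\Omega(t))\ \le\ (\eta_0-\eta)|x|^2\ \le\ 0 . \tag{13}
$$
By Lemma 1, $F(t)\le0$. Continuity extends this to $t=0$, which proves (a).

For (b), suppose that $F(t)=0$, and let $e=D(t)x+\Omega(t)$. Then $e^TMe=x^TNx>0$, so $Me\ne0$, and $\mu>0$ by (5). Equality holds throughout (13), which forces
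$$
\eta=\eta_0,\qquad |\Omega(t)|^2=r(t)|x|^2,\qquad f(\Omega(t))=0 .
$$
By hypothesis we then have $\lambda\ne0$, so Lemma 1 gives $\Omega(t)=0$. Thus $f$ attains its maximum at $y=0$. But its gradient there is $2MD(t)x=2Me\ne0$, a contradiction.

Hence $F<0$ on $(0,\underline\tau_s]$, and continuity gives $\tau(x)>\underline\tau_s$. ∎

**Proof of Theorem 3.** Evaluating (11) on $(x,\Omega(\bar\tau_s))$ and using Lemma 1 gives
$$
F(\bar\tau_s)\ge x^TGx+\nu\big(r(\bar\tau_s)|x|^2-|\Omega(\bar\tau_s)|^2\big)\ge0 .
$$
By (2), $\tau(x)\le\bar\tau_s$. ∎
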